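\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\hCov}{\widehat{\mathrm{Cov}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title{A Short Proof of Confidence Interval Coverage for CollabEval\\ via Random Rearrangement}
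\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CollabEval (Fisch et al., 2026) estimates the mean scores of several models from a partly labeled score matrix, using cross-fold matrix completion as a control variate. Its main theorem asserts asymptotic normality and valid confidence intervals for every stable completion algorithm. We give an elementary proof of about a page. We hold the imputation errors fixed and observe that the weights multiplying them are in uniformly random order, so one second-moment bound controls them however they depend on each other. The argument also isolates a computable term $B$ that the original statement omits. This term is zero under paired sampling, and it is negligible whenever the original proof is valid, so in all those cases we obtain the theorem as stated. Under independent sampling of several targets, we show by example that the original statement is false. Subtracting $B$ makes it true for every stable algorithm, with the same limiting covariance and the same interval width.
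\end{abstract}

\section{Introduction}
\label{sec:intro}

Scoring a new generative model on a whole benchmark is expensive, and the scores of older models already say a good deal about the outcome. CollabEval, introduced by \citet{fisch}, labels a fraction of the prompts, fills in the rest by matrix completion, and debiases the result with held-out labels. Its main theorem is Theorem~1 of \cite{fisch}, made formal there as Theorems~A.2 and~A.5. It says that if the completion algorithm is stable, then the estimates are jointly asymptotically normal and the plug-in confidence intervals attain their nominal coverage.

The difficulty is that a completion algorithm reads the whole matrix, including the columns it is asked to predict. Its errors on different prompts are therefore dependent in an unknown way. The proof in \cite{fisch} takes them to be conditionally independent, and bounds their effect by a truncation argument. It then treats an idealized estimator by a conditional Lindeberg--Feller theorem and a term-by-term covariance expansion.

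Our proof replaces these with two observations. First, \emph{the algorithm cannot tell a held-out column from a column that was never labeled}. Given everything it sees, its errors on those columns are constants, and the weights that the estimator puts on them are in random order. A three-line inequality then bounds their effect, with no independence needed. Second, the idealized estimator is the full-sample mean plus a sum of residuals whose weights add up to zero. The cross terms in its covariance cancel at once, and its limit can be read from one product of characteristic functions. The proof uses no result from the cross-fitting literature, no limit theorem for triangular arrays, and no bound on the scores.

The statement in \cite{fisch} needs one correction. When different targets are labeled on different prompts, there is a stable algorithm whose coverage tends to zero (Proposition~\ref{prop:counter}). We prove the theorem with an explicit term $B$ subtracted from the estimator (Theorem~\ref{thm:main}), and show that $B$ can be dropped in every case that the original argument reaches (Corollary~\ref{cor:original}).

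\begin{tcolorbox}[colback=blue!6!white,colframe=black,title=Summary of main contributions]
We prove the central limit theorem, the consistency of the covariance estimate, and interval coverage for CollabEval in about a page (Appendix~\ref{app:mainproof}). The proof allows arbitrary dependence between imputation errors. It also shows where the original statement fails, and repairs it by changing one index set in the definition of the estimator.
\end{tcolorbox}

\section{Related work}
\label{sec:related}

The only earlier proof of this theorem that we know is the one in \cite{fisch}. It adapts the analysis of cross-prediction by \citet{zrnic}, which draws on \citet{bayle}. We keep the outline that these works share with double machine learning \cite{dml}, which is to compare the estimator with an oracle that knows the limiting predictor. In those analyses, and in the recent one of \citet{chern26}, a fitted predictor is evaluated on data independent of the fit. A completion algorithm has no such data, because it has already seen the anchor scores in every column.

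The closest idea comes from design-based inference, where the data are fixed and only the sampling is random. \citet{mozer} identifies the prediction-powered mean \cite{ppi} with the difference estimator of \citet{cassel}. \citet{lu} and \citet{an} analyze cross-fitting from this viewpoint, and Theorem~3 of \cite{an} gives equivalence to the oracle under mean-square stability. The idea of bounding the remainder through the randomness of the design belongs to this line of work. Those papers partition the whole population, establish conditional independence between folds, and work with conditional inclusion probabilities. CollabEval instead has several overlapping samples and shares its unlabeled columns among all folds. We handle both features directly by symmetry.

Our remaining tools are classical. Lemma~\ref{lem:perm} is a crude form of the second-moment formula for linear permutation statistics \cite{wald,hoeffding}. Splitting the variance into a full-sample part and a subsampling part is standard in two-phase sampling \cite{sarndal}. The characteristic function computation is the textbook proof of the central limit theorem \cite{durrett}, with weights.

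\section{Background}
\label{sec:background}

Suppose that $N$ items have scores $s_j$ and predictions $y_j$, and that the scores are observed on a set $\cJ$ of size $n$. The prediction-powered, or difference, estimate of the mean is
\begin{equation}
\label{eq:ppi}
\frac1N\sum_{j=1}^N y_j+\frac1n\sum_{j\in\cJ}(s_j-y_j)
=\frac1N\sum_{j=1}^N\big[s_j+a_j(s_j-y_j)\big],
\qquad a_j=\frac Nn\,\one\{j\in\cJ\}-1 .
\end{equation}
The weights $a_j$ sum to zero. Cross-prediction \cite{zrnic} learns the predictions from the same labels. It fits $K$ predictors, each with one fold of the labels withheld. A labeled item is predicted by the fit that withheld it, and an unlabeled item by the average of all $K$ fits.

\section{Coverage of CollabEval via Random Rearrangement}
\label{sec:method}

Section~\ref{sec:example} explains the idea. Sections~\ref{sec:setting}--\ref{sec:interval} recall the construction of \cite{fisch} and define $B$. Formal statements are in Appendix~\ref{app:theory} and proofs are in Appendix~\ref{app:proofs}.

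\subsection{A motivating example}
\label{sec:example}

Take one target model, $100$ prompts, $50$ labels and two folds. In each fold the algorithm sees $25$ labels and $75$ blanks. Of the blanks, $25$ are held out and $50$ were never labeled, and every such division is equally likely given the algorithm's input. Whatever $75$ errors it makes, the held-out ones are a simple random sample of them. The held-out errors and the others therefore have nearly the same average, and the estimator subtracts one average from the other.

Now add a second target, labeled on other prompts. A held-out entry of the first target always lies in a column with no visible target score. An unlabeled entry may lie in a column where the second target's score is visible. The algorithm can tell these apart, and its errors in columns of the second kind are never checked against a label. The term $B$ below accounts for those columns.

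\subsection{Setting}
\label{sec:setting}

The entry $S_{ij}$ of $S\in\R^{M\times N}$ is the score of model $i$ on prompt $j$. Each model is a \emph{target} or a fully observed \emph{anchor}. Let $X_j$ record the observed anchor scores on prompt $j$. It may also record partly observed anchors, which then serve only as features. The pairs $(S_{\cdot j},X_j)$ are i.i.d., and we call them the \emph{data}. Dropping the index $j$ denotes a generic prompt. The estimands are $\theta_i=\E S_i$ and $\Delta_{il}=\theta_i-\theta_l$.

Model $i$ is labeled on a set $\cJ_i\subseteq[N]=\{1,\dots,N\}$ of prescribed size $n_i$, with $\cJ_i=[N]$ for anchors. Write $\Omega_{ij}=\one\{j\in\cJ_i\}$ and $n_{il}=|\cJ_i\cap\cJ_l|$. The mask $\Omega$ is independent of the data, and its law is unchanged by permuting the prompts. This covers both schemes of \cite{fisch}: \emph{independent} sampling, where the targets get independent uniform subsets, and \emph{paired} sampling, where they share one.\footnote{If the completion algorithm commutes with permutations of the columns, any mask independent of the data is covered. Apply one uniformly random permutation to the data, the mask and the folds. This makes the law of the mask symmetric and changes none of the statistics below.}

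\subsection{Cross-fold matrix completion}
\label{sec:crossfold}

Let $\cU$ be the union of the targets' sets $\cJ_i$. Split it uniformly at random into folds $\cU_1,\dots,\cU_K$ whose sizes differ by at most one, and put $\cJ_i^{(k)}=\cJ_i\cap\cU_k$. The mask and the folds together form the \emph{design}. Let $\Omega^{(k)}$ be $\Omega$ with all target entries in the columns $\cU_k$ hidden, and let $\hat S^{(k)}=\cM(S,\Omega^{(k)})$ be the completed matrix. The algorithm $\cM$ can be any function of the data and $\Omega^{(k)}$. The predictions and estimates of CollabEval are
\begin{equation}
\label{eq:estimator}
\hat Y_{ij}=
\begin{cases}
\hat S^{(k)}_{ij} & \text{if } j\in\cJ_i^{(k)},\\[2pt]
\frac1K\sum_{k}\hat S^{(k)}_{ij} & \text{otherwise,}
\end{cases}
\qquad
\hat\theta_i=\frac1N\sum_{j=1}^N\hat Y_{ij}+\frac1{n_i}\sum_{j\in\cJ_i}(S_{ij}-\hat Y_{ij}).
\end{equation}
For a target $i$, define
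\begin{equation}
\label{eq:B}
B_i=\frac1N\sum_{k=1}^K\ \sum_{j\in\cU_k\setminus\cJ_i}\big(\hat Y_{ij}-\hat S^{(k)}_{ij}\big).
\end{equation}
Then $\hat\theta_i-B_i$ is what \eqref{eq:estimator} gives when ``$j\in\cJ_i^{(k)}$'' is replaced by ``$j\in\cU_k$''. It uses the same $K$ completions. With one target, or with paired sampling, the sum in \eqref{eq:B} is empty. The predictions for an anchor cancel from every formula, so for anchors we set $\hat Y_{ij}=S_{ij}$ and $B_i=0$.

\subsection{Confidence interval estimation}
\label{sec:interval}

With $g_{il}=Nn_{il}/(n_in_l)$, the covariance estimate of \cite{fisch} is
\begin{equation}
\label{eq:Sigmahat}
\hat\Sigma_{il}=g_{il}\,\hCov(S_i,S_l)+(g_{il}-1)\big[\hCov(\hat Y_i,\hat Y_l)-\hCov(\hat Y_i,S_l)-\hCov(S_i,\hat Y_l)\big].
\end{equation}
As in Algorithm~4 there, the four sample covariances are taken over $\cJ_i\cap\cJ_l$, $[N]$, $\cJ_l$ and $\cJ_i$ respectively, and a covariance over fewer than two prompts is zero. The interval for $t^\top\theta$ is
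\begin{equation}
\label{eq:ci}
t^\top\hat\theta\ \pm\ z_{1-\alpha/2}\sqrt{(t^\top\hat\Sigma t)_+/N},
\end{equation}
where $t=\mathbf e_i$ gives $\theta_i$ and $t=\mathbf e_i-\mathbf e_l$ gives $\Delta_{il}$.

\begin{theorem}[Coverage: informal]
\label{thm:informal}
For any stable completion algorithm, $\hat\theta-B$ is asymptotically normal, and the intervals \eqref{eq:ci} recentered at $t^\top(\hat\theta-B)$ have limiting coverage $1-\alpha$. The same holds for $\hat\theta$ and the original intervals whenever $B$ is negligible, and in particular under paired sampling.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

The validity of CollabEval follows from a symmetry between held-out and unlabeled columns. Using that symmetry directly gives a short proof and removes any need to understand how the imputation errors depend on each other. Under independent sampling the symmetry misses some columns, and subtracting $B$ restores it. Like \cite{fisch}, we assume stability and do not verify it for a particular algorithm. Our counterexample concerns the general theorem, and does not bear on the coverage measured in that paper's experiments.

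\begin{thebibliography}{99}
\small

\bibitem[An et~al.(2026)]{an}
Z.~An, M.~Dagdoug, D.~Haziza, and Y.~Till\'e.
Agnostic model-assisted estimation with machine learning for survey data.
arXiv:2609.10904, 2026.

\bibitem[Angelopoulos et~al.(2023)]{ppi}
A.~N. Angelopoulos, S.~Bates, C.~Fannjiang, M.~I. Jordan, and T.~Zrnic.
Prediction-powered inference.
\emph{Science}, 382:669--674, 2023.

\bibitem[Bayle et~al.(2020)]{bayle}
P.~Bayle, A.~Bayle, L.~Janson, and L.~Mackey.
Cross-validation confidence intervals for test error.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Cassel et~al.(1976)]{cassel}
C.~M. Cassel, C.-E. S\"arndal, and J.~H. Wretman.
Some results on generalized difference estimation and generalized regression estimation for finite populations.
\emph{Biometrika}, 63:615--620, 1976.

\bibitem[Chernozhukov et~al.(2018)]{dml}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins.
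Double/debiased machine learning for treatment and structural parameters.
\emph{The Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Chernozhukov et~al.(2026)]{chern26}
V.~Chernozhukov, J.~Li, A.~Ni, A.~Horta\c{c}su, and B.~Zhang.
Design-based inference with AI predictions.
arXiv:2611.39336, 2026.

\bibitem[Durrett(2019)]{durrett}
R.~Durrett.
\emph{Probability: Theory and Examples}.
Cambridge University Press, 5th edition, 2019.

\bibitem[Fisch et~al.(2026)]{fisch}
A.~Fisch, D.~Deutsch, J.~Maynez, A.~Agarwal, J.~Berant, W.~Cohen, A.~Globerson, and J.~Eisenstein.
CollabEval: Statistically efficient collaborative model evaluation via matrix completion.
arXiv:2607.05046, 2026.

\bibitem[Hoeffding(1951)]{hoeffding}
W.~Hoeffding.
A combinatorial central limit theorem.
\emph{Annals of Mathematical Statistics}, 22:558--566, 1951.

\bibitem[Lu et~al.(2025)]{lu}
X.~Lu, L.~Shi, H.~Liu, and P.~Ding.
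Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments.
arXiv preprint, 2025.

\bibitem[Mozer(2026)]{mozer}
R.~Mozer.
PPI is the difference estimator: Recognizing the survey sampling roots of prediction-powered inference.
arXiv:2603.19160, 2026.

\bibitem[S\"arndal et~al.(1992)]{sarndal}
C.-E. S\"arndal, B.~Swensson, and J.~Wretman.
\emph{Model Assisted Survey Sampling}.
Springer, 1992.

\bibitem[Wald and Wolfowitz(1944)]{wald}
A.~Wald and J.~Wolfowitz.
Statistical tests based on permutations of the observations.
\emph{Annals of Mathematical Statistics}, 15:358--372, 1944.

\bibitem[Zrnic and Cand\`es(2024)]{zrnic}
T.~Zrnic and E.~J. Cand\`es.
Cross-prediction-powered inference.
\emph{Proceedings of the National Academy of Sciences}, 121, 2024. arXiv:2309.16598.

\end{thebibliography}

\appendix

\section{Theoretical results}
\label{app:theory}

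Limits are taken as $N\to\infty$ with $M$ and $K$ fixed. Remark~\ref{rem:K} discusses growing $K$. By \emph{conditional Markov} we mean the following fact: if $Z_N\ge0$ and $\E[Z_N\mid\mathcal F_N]\pto0$, then $Z_N\pto0$. It holds because $\mathbb P(Z_N>\epsilon)\le\mathbb P(\E[Z_N\mid\mathcal F_N]>\delta)+\delta/\epsilon$ for all $\epsilon,\delta>0$.

\subsection{Asymptotic normality}

Let $\cD_{ik}=\{j:\Omega^{(k)}_{ij}=0\}$ be the set of entries of row $i$ that are imputed in fold $k$.

\begin{assumption}[Stability]
\label{ass:stable}
For each target $i$ there is a fixed function $h_i$ such that, with $H_{ij}=h_i(X_j)$ and $\Gamma^{(k)}_{ij}=\hat S^{(k)}_{ij}-H_{ij}$,
\[
\varepsilon_{ik}:=\frac1N\sum_{j\in\cD_{ik}}\big(\Gamma^{(k)}_{ij}\big)^2\pto0\qquad\text{for each }k.
\]
\end{assumption}

This is implied by Assumption~A.1 of \cite{fisch}. That assumption asks that, given $\Omega^{(k)}$, the variance of the error at a generic imputed entry tend to zero. It also takes $H$ to be the population limit of the predictions, which the proof of Theorem~A.5 there spells out as vanishing conditional bias. Since $\E[\varepsilon_{ik}\mid\Omega^{(k)}]$ is at most this variance plus the squared bias, conditional Markov gives Assumption~\ref{ass:stable}.

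Set $H_{ij}=S_{ij}$ for anchors, and let $R=S-H$. The \emph{oracle} $\tilde\theta$ is the estimator in \eqref{eq:estimator} with $H$ in place of $\hat Y$.

\begin{theorem}[Coverage: formal]
\label{thm:main}
Suppose that Assumption~\ref{ass:stable} holds, that each $S_i$ and $H_i$ has finite variance, and that $n_i/N\to p_i\in(0,1]$ and $n_{il}/N\pto p_{il}\in[0,1]$. Then
\[
\sqrt N(\hat\theta-B-\theta)\dto\mathcal N(0,\Sigma)
\qquad\text{and}\qquad
\hat\Sigma\pto\Sigma,
\]
where
\begin{equation}
\label{eq:Sigma}
\Sigma_{il}=\Cov(S_i,S_l)+\Big(\frac{p_{il}}{p_ip_l}-1\Big)\Cov(R_i,R_l).
\end{equation}
If $t^\top\Sigma t>0$, the interval \eqref{eq:ci} recentered at $t^\top(\hat\theta-B)$ contains $t^\top\theta$ with probability tending to $1-\alpha$.
\end{theorem}

Expanding $R=S-H$ shows that \eqref{eq:Sigma} is the matrix in Theorem~A.2 of \cite{fisch}.

\begin{corollary}[The original estimator]
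\label{cor:original}
Under the hypotheses of Theorem~\ref{thm:main}, we have $\sqrt NB\pto0$ if and only if $\sqrt N(\hat\theta-\tilde\theta)\pto0$. In that case all conclusions of the theorem hold with $B$ deleted. Each of the following conditions is sufficient.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item There is one target, or the sampling is paired.
\item Each target row is completed from the anchors and its own visible labels only.
\item For each target $i$ and fold $k$, given $\Omega^{(k)}$ (and, if desired, the training data), the errors $\Gamma^{(k)}_{ij}$, $j\in\cD_{ik}$, are uncorrelated, with a common mean $\beta\pto0$ and average variance $v\pto0$.
\end{enumerate}
\end{corollary}

The relation $\sqrt N(\hat\theta-\tilde\theta)\pto0$ is the conclusion of Lemma~E.2 of \cite{fisch}, on which the proof there rests. So the corollary gives the original theorem in every case where that proof can succeed. Condition (c) makes explicit what the proof of that lemma takes for granted when it treats the errors as conditionally independent and disregards their means. Conditions (a) and (b) need no such premise. Without some condition, the original statement is false.

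\begin{proposition}[$B$ cannot always be deleted]
\label{prop:counter}
Let $K\ge2$. For two targets with binary scores under independent sampling, there is an algorithm satisfying Assumption~\ref{ass:stable} and Assumption~A.1 of \cite{fisch} for which $\Sigma_{11}>0$ and $\sqrt N(\hat\theta_1-\theta_1)\pto\infty$. The coverage of the interval \eqref{eq:ci} for $\theta_1$ tends to zero.
\end{proposition}

We have also spelled out a few conventions that \cite{fisch} uses tacitly, such as a positive limiting variance. Remark~\ref{rem:conventions} shows why they are needed.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:mainproof}

\begin{lemma}
\label{lem:perm}
Let $d\ge2$, let $x\in\R^d$ be fixed, and let $c$ be a uniformly random rearrangement of a fixed vector in $\R^d$. Then
\[
\E\langle c,x\rangle^2\le\frac{2\|c\|^2+\langle c,\one\rangle^2}{d}\,\|x\|^2 .
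\]
\end{lemma}

\begin{proof}
The matrix $\E[cc^\top]$ has equal diagonal entries and equal off-diagonal entries. Its eigenvalue on $\one$ is therefore $\langle c,\one\rangle^2/d$, and its eigenvalue on $\one^\perp$ is $\E c_1^2-\E c_1c_2\le2\E c_1^2=2\|c\|^2/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The weights $a_{ij}=N\Omega_{ij}/n_i-1$ are bounded uniformly in $N$, and they satisfy
\begin{equation}
\label{eq:weights}
\sum_j a_{ij}=0,\qquad \frac1N\sum_j a_{ij}a_{lj}=g_{il}-1\pto\frac{p_{il}}{p_ip_l}-1 .
\end{equation}
Let $\cC_k=\cU_k\cup([N]\setminus\cU)$ be the set of columns in which $\Omega^{(k)}$ shows no target score. Put $\pi_{jk}=1$ for $j\in\cU_k$ and $\pi_{jk}=1/K$ for $j\notin\cU$. These are the weights that $\hat\theta-B$ gives to the $k$th completion in column $j$. Hence, by \eqref{eq:ppi},
\begin{equation}
\label{eq:decomp}
\tilde\theta_i=\frac1N\sum_j(S_{ij}+a_{ij}R_{ij}),
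\qquad
\hat\theta_i-B_i=\tilde\theta_i-\frac1N\sum_{k}\sum_{j\in\cC_k}a_{ij}\pi_{jk}\Gamma^{(k)}_{ij},
\end{equation}
where the double sum is absent for anchors.

\textbf{Step 1: the remainder.}
Fix a target $i$ and a fold $k$. For $j\in\cC_k$ put $c_j=a_{ij}\pi_{jk}$ and $x_j=\Gamma^{(k)}_{ij}$. Given $\Omega$ and $|\cU_k|$, the count $|\cJ_i^{(k)}|$ is hypergeometric, with mean within $1$ of $n_i/K$ and variance at most $N$. Thus
\begin{equation}
\label{eq:sizes}
|\cJ_i^{(k)}|-n_i/K=O_p(\sqrt N),\qquad \big|\,|\cU_k|-|\cU|/K\,\big|\le1 .
\end{equation}
We therefore have $|\cC_k|\ge N/K-1$, $\|c\|^2=O(N)$, and
\[
\langle c,\one\rangle=\frac N{n_i}\Big(|\cJ_i^{(k)}|-\frac{n_i}K\Big)-\Big(|\cU_k|-\frac{|\cU|}K\Big)=O_p(\sqrt N).
\]
Let $\mathcal F$ be generated by the data, the mask $\Omega^{(k)}$, and the multiset of entries of $c$. Then $\mathcal F$ determines $\cC_k$ and $x$. The design is independent of the data and has a permutation-invariant law. Permuting its columns within $\cC_k$ leaves $\Omega^{(k)}$ unchanged and permutes the entries of $c$. So, given $\mathcal F$, those entries are in uniformly random order, and Lemma~\ref{lem:perm} yields
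\[
\frac1N\,\E\big[\langle c,x\rangle^2\mid\mathcal F\big]\le\frac{2\|c\|^2+\langle c,\one\rangle^2}{|\cC_k|}\,\varepsilon_{ik}=O_p(1)\,\varepsilon_{ik}\pto0 .
\]
By conditional Markov, $\langle c,x\rangle=o_p(\sqrt N)$. Summing over $k$ in \eqref{eq:decomp} gives
\begin{equation}
\label{eq:equiv}
\sqrt N(\hat\theta-B-\tilde\theta)\pto0 .
\end{equation}

\textbf{Step 2: the oracle.}
The vectors $W_j=(S_{\cdot j}-\theta,\ R_{\cdot j}-\E R_{\cdot j})\in\R^{2M}$ are i.i.d., centered, and independent of $\Omega$. If $V$ is their covariance matrix, their characteristic function satisfies $\log\varphi(u)=-\frac12u^\top Vu+o(\|u\|^2)$ as $u\to0$. Fix $t\in\R^M$ and let $u_j=(t,(t_ia_{ij})_i)$. Since $\sum_ja_{ij}=0$, we have $\sqrt N\,t^\top(\tilde\theta-\theta)=N^{-1/2}\sum_ju_j^\top W_j$. The $u_j$ are uniformly bounded, so the characteristic function of $\sqrt N(\tilde\theta-\theta)$ at $t$ is
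\[
\E\prod_j\varphi\big(u_j/\sqrt N\big)=\E\exp\Big(-\frac1{2N}\sum_ju_j^\top Vu_j+o(1)\Big),
\]
with the $o(1)$ uniform in $\Omega$. By \eqref{eq:weights}, the terms linear in $a$ cancel, and
\[
\frac1N\sum_ju_j^\top Vu_j=\sum_{i,l}t_it_l\big[\Cov(S_i,S_l)+(g_{il}-1)\Cov(R_i,R_l)\big]\pto t^\top\Sigma t .
\]
Bounded convergence and L\'evy's continuity theorem give $\sqrt N(\tilde\theta-\theta)\dto\mathcal N(0,\Sigma)$. Together with \eqref{eq:equiv}, this proves the first claim.

\textbf{Step 3: the covariance estimate.}
For a target $i$, each $\hat Y_{ij}-H_{ij}$ is an average of one or more errors $\Gamma^{(k)}_{ij}$ with $j\in\cD_{ik}$. Hence $\frac1N\sum_j(\hat Y_{ij}-H_{ij})^2\le\sum_k\varepsilon_{ik}\pto0$. Every sample covariance in \eqref{eq:Sigmahat} that involves $\hat Y$ uses at least $\min_in_i$ prompts. By Cauchy--Schwarz, replacing $\hat Y$ with $H$ changes it by $o_p(1)$.

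After this replacement, the law of large numbers, applied given $\Omega$, sends each sample covariance to its population value. The only possible exception is $\hCov(S_i,S_l)$ when $p_{il}=0$. That term is $O_p(1)$ and its coefficient $g_{il}$ tends to zero. Hence $\hat\Sigma\pto\Sigma$, and the coverage claim follows from Slutsky's theorem.
\end{proof}

\begin{remark}[Growing $K$]
\label{rem:K}
The variance condition in \cite{fisch} is $\E\big[(K\,\mathrm{Var}(\Gamma^{(1)}_{ij}\mid\Omega^{(1)}))^{1/2}\big]\to0$. Its factor $K$ comes from \cite{zrnic}, where the folds are equal and $K$ may grow. Step~1 covers that situation too. If $|\cJ_i^{(k)}|=n_i/K$ and $|\cU_k|=|\cU|/K$, then $\|c\|^2=O(N/K)$ and $\langle c,\one\rangle=0$, so we may center $x$ before applying Lemma~\ref{lem:perm}. Let $s^2$ be the empirical variance of the entries of $x$. The $i$th coordinate of \eqref{eq:equiv} then has $L_1$ norm $O(\sqrt K\,\E s)$. By Jensen's inequality, this tends to zero under the variance condition, with $j$ uniform in $\cC_1$. So with equal folds the central limit theorem needs neither a fixed $K$ nor a vanishing bias.
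\end{remark}

\subsection{Proof of Corollary~\ref{cor:original}}

\begin{proof}
The equivalence follows from \eqref{eq:equiv}, and Slutsky's theorem then lets us delete $B$. In case (a), $B=0$. For the other two cases, rewrite \eqref{eq:B} as
\[
NB_i=\sum_k\sum_{j\in\cD_{ik}}b^{(k)}_j\Gamma^{(k)}_{ij},
\qquad
b^{(k)}_j=\Big(\frac1K-\one\{j\in\cU_k\}\Big)\one\{j\in\cU\setminus\cJ_i\}.
\]
The terms in $H$ cancel because $\sum_kb^{(k)}_j=0$. Fix $k$, and write $b$ and $x$ for the vectors of weights and errors on $\cD_{ik}$. Then $|b_j|\le1$, and $\langle b,\one\rangle=O_p(\sqrt N)$ by \eqref{eq:sizes}. It suffices to show that $\langle b,x\rangle=o_p(\sqrt N)$.

In case (b), $x$ is determined by the data and row $i$ of $\Omega^{(k)}$. Permuting the design within $\cD_{ik}\supseteq\cC_k$ leaves that row unchanged. So Step~1 applies with $b$, $\cD_{ik}$ and that row in place of $c$, $\cC_k$ and $\Omega^{(k)}$.

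In case (c), conditioning also on the rest of the design does not change the law of $x$, because the design is independent of the data. The conditional second moment of $\langle b,x\rangle$ is then at most $Nv+\beta^2\langle b,\one\rangle^2=o_p(N)$, and conditional Markov applies.
\end{proof}

Up to a constant factor, the last bound also holds for the weights $c$ of Step~1. So under (c) the mask need not have a symmetric law.

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Let both targets have Bernoulli$(1/2)$ scores, let $n_1=n_2=\lfloor N/2\rfloor$, and let $h_1=h_2=0$. Then $\Sigma_{11}=1/2$. In the target rows, let $\cM$ output $N^{-1/4}$ in every column with a visible target score, and $0$ in every other column. Given the mask, each error has variance zero and is at most $N^{-1/4}$, so both stability assumptions hold.

A column $j\in\cU_k\setminus\cJ_1$ shows the second target's score in every fold except the $k$th. Since $|\cJ_2\setminus\cJ_1|/N\pto1/4$, we get
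\[
\sqrt NB_1=N^{1/4}\Big(1-\frac1K\Big)\frac{|\cJ_2\setminus\cJ_1|}N\pto\infty .
\]
By Theorem~\ref{thm:main}, both $\sqrt N(\hat\theta_1-B_1-\theta_1)$ and $\hat\Sigma_{11}$ are $O_p(1)$. The claims follow.
\end{proof}

\begin{remark}[The other conventions]
\label{rem:conventions}
None of the following four conventions can simply be removed. Each example has one target, $h=0$ and $K=2$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item \emph{The mask or the algorithm is symmetric.} Label the first half of the prompts. Impute $0$ there and $N^{-1/4}$ on the second half. This shifts the estimate by $N^{-1/4}/2$.

\item \emph{The bias vanishes.} Let the number of labels $n\sim N/2$ be odd, and impute $N$ times the number of visible labels. The conditional variance is zero, but the estimate shifts by $(N-n)/(2n)\to1/2$.

\item \emph{An anchor whose mean is estimated is fully observed.} No anchor entries are held out in \cite{fisch}. If row $i$ is a partly observed anchor, a completion that keeps its observed entries and imputes $0$ gives $\hat\theta_i\pto p_i\theta_i$. Such a row should be treated as a target.

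\item \emph{The limiting variance is positive.} Let the target score be $0$, let the anchor scores $X_j$ be uniform signs, and label $N/2$ prompts, where $4$ divides $N$. Impute $\pm X_j/N$, using the sign of the sum of $X$ over the columns with a visible label. Let $Z_1,Z_2,Z_3$ be the independent standard normal limits of the standardized sums of $X$ over the two folds and the unlabeled prompts. Put $T=(|Z_1|+|Z_2|)/\sqrt2$, which is the maximum of two independent $|\mathcal N(0,1)|$ variables. The absolute studentized error has limit law $T$ when the two fold signs differ, and $|T-Z_3|/\sqrt2$ when they agree. Both laws are stochastically larger than $|\mathcal N(0,1)|$, the first strictly, so the limiting coverage is below $1-\alpha$.
\end{enumerate}
\end{remark}

\end{document}
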